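# A Short Proof of the Controllability Theorem for Fuzzy States

Claude

*Autonomous unpublished manuscript*

*Abstract*— Cao, Ying, and Chen proved that a nonempty set of states of a max-min fuzzy discrete event system is the reachable set of some fuzzy state feedback controller exactly when it is controllable. We give a short proof of this theorem under the same hypotheses. Once the zero vector is kept as an absorbing state, the selections of successors in the definition of controllability become the closed-loop transition tables themselves, and both implications follow together. We then give a formula for the least controller that implements a given selection. We also give short proofs of the two theorems linking state feedback to event feedback: every closed-loop language is controllable, and the state set of a nonempty, controllable, consistent fuzzy language is realized by state feedback.

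*Index Terms*— Controllability, fuzzy discrete event systems, max-min automata, state feedback.

## I. INTRODUCTION

A discrete event system (DES) is controlled by restricting the events that may occur. The restriction may depend on the string of past events [8] or only on the current state [9]. In the second setting, a basic question is which sets of states can be the reachable set of a closed-loop system. For crisp DESs, the answer is the controllability of predicates due to Li and Wonham [4], which combines an invariance condition with a reachability condition; see also [3], [10].

Lin and Ying [5] introduced fuzzy DESs, whose states are vectors of membership grades. Event feedback for these systems was developed by Cao and Ying [1] and by Qiu [7]. Cao, Ying, and Chen [2] studied state feedback in which an event is enabled to a degree, so that the controller also influences where the event leads. Their main result [2, Theorem 2] characterizes the nonempty reachable sets of closed-loop systems by the existence of a suitable selection of successors. Lin and Ying [6] later considered a different state feedback model, which allows enforcement.

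The only proof of [2, Theorem 2] known to us is the original one. It defines a controller by three cases and establishes two set inclusions, each by an iteration along a path. For the converse, it constructs a selection and checks the requirements one at a time. The cases arise because an event may lead to a state, be disabled, or be infeasible.

The aim of this paper is to remove these steps. We let disabled and infeasible events lead to the zero vector. The three requirements on a selection then become a single one: each entry of a table must be a value that a controller can produce. The two sides of the theorem are thus statements about the same table. The proof uses only the definitions, and it does not require the specification to be finite.

We also shorten the longest argument in [2], the proof of its Theorem 4. There the two assertions are proved separately, using two auxiliary lemmas and a procedure that repeatedly replaces a prefix of a string. Here both follow from one transition identity.

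Several ingredients are borrowed. Completing an automaton by an absorbing state is a standard device, and splitting realizability into invariance and reachability comes from the crisp theory [4], [9]. Reading a selection off a given controller is the necessity argument of [2]. The controllers in Section V are also those of [2], and the second of them suggested the formula in Corollary 1. Our contribution is that formula and the simplified proofs. Result numbers from [2] refer to its arXiv version.

Sections II and III fix the model and the controller. Section IV presents the controllability theorem, Section V relates the two kinds of control, and Section VI concludes. The proofs are collected in the Appendix.

## II. BACKGROUND IN FUZZY DISCRETE EVENT SYSTEMS

This section gives the definitions we need from [2], with the tildes used there omitted. Only Section V depends on Section II-B.

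### A. Models of Fuzzy DESs

Write $\wedge$ and $\vee$ for infimum and supremum in $[0,1]$, with $\vee\emptyset=0$. A *fuzzy state* is a nonzero row vector in $[0,1]^n$, and $Q$ is the set of fuzzy states. A *fuzzy event* is an $n\times n$ matrix over $[0,1]$. For a vector $x\in[0,1]^n$, an event $a$, and $\alpha\in[0,1]$, put
$$(x\circ a)_j=\vee_i\,(x_i\wedge a_{ij}),\qquad (\alpha\cdot x)_j=\alpha\wedge x_j,\qquad h(x)=\vee_j\,x_j .$$
The number $h(x)$ is the *height* of $x$.

A fuzzy DES is a max-min automaton $G=(Q,E,\delta,q_0)$, where $E$ is a finite set of fuzzy events, $q_0\in Q$, and $\delta(q,a)=q\circ a$. Each event $a$ has an *uncontrollable degree* $u(a)\in[0,1]$, denoted $\tilde E_{uc}(\tilde a)$ in [2].

### B. Event Feedback Control of Fuzzy DESs

For $s\in E^*$, let $y_s=q_0\circ s$ be the result of applying the events of $s$ to $q_0$ in order. The language $L$ of $G$ is given by $L(\epsilon)=1$ and $L(s)=h(y_s)$ for $s\neq\epsilon$.

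A *nonempty fuzzy language* is a map $K:E^*\to[0,1]$ with $K(\epsilon)=1$ and $K(sa)\le K(s)$ for all $s,a$. Such a language with $K\le L$ is *controllable* if
$$K(s)\wedge u(a)\wedge L(sa)\le K(sa)\qquad(s\in E^*,\ a\in E).\tag{1}$$
This is [2, Definition 1] written pointwise. (The reformulation that follows that definition is printed with an equality sign. Only the inequality is needed.)

A *fuzzy supervisor* $S$ assigns a degree $S(s)(a)\in[u(a),1]$ to each string $s$ and event $a$. Its closed-loop language is defined by $L_{S/G}(\epsilon)=1$ and
$$L_{S/G}(sa)=S(s)(a)\wedge L_{S/G}(s)\wedge L(sa).\tag{2}$$
The values $S(s)$ with $L(s)=0$ play no role.

## III. FUZZY STATE FEEDBACK CONTROLLER

*Definition 1 ([2]):* A *fuzzy state feedback controller* (FSFC) $f$ assigns a degree $f(q)(a)\in[u(a),1]$ to each $q\in Q$ and $a\in E$. The closed-loop system $G^f$ has the transition function
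$$\delta^f(q,a)=f(q)(a)\cdot(q\circ a).$$

In [2], the transition is undefined when this vector is zero. We keep the value $0$, and set $f(0)(a)=1$ and $\delta^f(0,a)=0$. Extend $\delta^f$ to strings as usual. The reachable set is
$$R(G^f)=\{\delta^f(q_0,s):s\in E^*\}\setminus\{0\},$$
and the language of $G^f$ is given by $L_{G^f}(\epsilon)=1$ and $L_{G^f}(s)=h(\delta^f(q_0,s))$ for $s\ne\epsilon$. Since $0$ is absorbing, both agree with their counterparts in [2].

Call $P\subseteq Q$ *$f$-closed* if $\delta^f(P\times E)\subseteq P\cup\{0\}$. As in any automaton, the reachable set is the smallest closed set containing the initial state. Hence
$$R(G^f)=P\iff P\text{ is }f\text{-closed, }q_0\in P,\text{ and every }p\in P\text{ is reachable in }G^f.\tag{3}$$

## IV. CONTROLLABILITY OF FUZZY STATES

We now state the controllability condition of [2] and the theorem. Let $P\subseteq Q$. For $q\in P$, the *successor set* of $q$ is
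$$\mathrm{Succ}(q)=\{(a,p)\in E\times P:\ p=\alpha\cdot(q\circ a)\text{ for some }\alpha\in[u(a),1]\}.$$

*Definition 2 ([2]):* A subset $C(q)$ of $\mathrm{Succ}(q)$ is *compatible* if the following hold for every $a\in E$.

- (C1) There is at most one $p$ with $(a,p)\in C(q)$.
- (C2) There is at least one such $p$ if $u(a)>0$ and $q\circ a\ne0$.

A *selection* is a family $(C(q))_{q\in P}$ of compatible subsets.

*Definition 3 ([2]):* The set $P$ is *controllable* if it has a selection under which each $p\in P$ is the end of a path $(q_0,a_1,q_1,\dots,a_k,q_k=p)$ in $P$, where $k\ge0$ and $(a_i,q_i)\in C(q_{i-1})$ for $1\le i\le k$.

*Theorem 1 ([2, Theorem 2]):* A nonempty set $P\subseteq Q$ is controllable if and only if $R(G^f)=P$ for some FSFC $f$.

*Proof:* See Appendix I. ∎

The proof records a selection as a *table* $c:P\times E\to P\cup\{0\}$, where
$$c(q,a)=\begin{cases}p,&\text{if }(a,p)\in C(q),\\ 0,&\text{if there is no such }p.\end{cases}\tag{4}$$
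A controller can be read directly from this table.

*Corollary 1:* Let $P\neq\emptyset$ be controllable, and let $c$ be the table of a selection satisfying Definition 3. Extend $c$ by $0$ to $Q\times E$. Then
$$f_c(q)(a)=u(a)\vee h(c(q,a))$$
is the pointwise least FSFC whose transition function agrees with $c$ on $P\times E$, and $R(G^{f_c})=P$.

*Proof:* See Appendix I. ∎

*Example 1:* Let $n=2$ and $E=\{a,b\}$, where
$$a=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad b=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad u(a)=0.6,\qquad u(b)=0.$$
Let $P$ consist of the five states below. The middle columns give the table of a selection, and the last two give $f_c$.

| $q$ | $c(q,a)$ | $c(q,b)$ | $f_c(q)(a)$ | $f_c(q)(b)$ |
|---|---|---|---|---|
| $q_0=[1,0.4]$ | $q_1$ | $q_3$ | $0.7$ | $0.3$ |
| $q_1=[0.4,0.7]$ | $q_2$ | $0$ | $0.7$ | $0$ |
| $q_2=[0.7,0.4]$ | $q_1$ | $0$ | $0.7$ | $0$ |
| $q_3=[0,0.3]$ | $q_4$ | $0$ | $0.6$ | $0$ |
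| $q_4=[0.3,0]$ | $q_3$ | $0$ | $0.6$ | $0$ |

Every state of $P$ is reached from $q_0$, so $R(G^{f_c})=P$. The event $b$ is disabled at $q_1$ and infeasible at $q_4$, and the table treats the two cases alike.

*Remark 1:* The proof of Theorem 1 uses only one algebraic fact: $\alpha\cdot x=0$ exactly when $\alpha=0$ or $x=0$. The theorem therefore remains true if $\circ$ is replaced throughout by the max-product composition of [5], or $\alpha\cdot x$ by ordinary scalar multiplication, or both.

## V. RELATIONSHIP BETWEEN EVENT-BASED CONTROL AND STATE-BASED CONTROL

We first pass from states to strings.

*Theorem 2 ([2, Theorem 3]):* For every FSFC $f$, the language $L_{G^f}$ is controllable, and the supervisor $S(s)=f(\delta^f(q_0,s))$ satisfies $L_{S/G}=L_{G^f}$.

*Proof:* See Appendix I. ∎

For the opposite direction, let $K\le L$ be a nonempty fuzzy language, and put
$$x_s=K(s)\cdot y_s,\qquad R(K)=\{x_s:s\in E^*\}\setminus\{0\}.$$

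*Definition 4 ([2]):* The language $K$ is *consistent* if $K(sa)=K(ta)$ whenever $x_s=x_t$ and both $K(sa)$ and $K(ta)$ are nonzero.

*Theorem 3 ([2, Theorem 4]):* Let $K\le L$ be a nonempty, controllable, consistent fuzzy language. Then
$$f(q)(a)=u(a)\vee\bigvee\{K(sa):x_s=q\}$$
defines an FSFC with $R(G^f)=R(K)$, and $R(K)$ is controllable.

*Proof:* See Appendix I. ∎

*Remark 2:* The statement in [2] does not explicitly exclude the empty language $K\equiv0$. In that case $R(K)=\emptyset$ is trivially controllable, but no FSFC realizes it, because $q_0$ is always reachable. Nonemptiness is therefore necessary for the assertion about $f$.

## VI. CONCLUSION

We have proved the controllability theorem of [2] by identifying selections of compatible successor sets with closed-loop transition tables. Heights then give the least controller for a given table, and the two theorems relating state feedback to event feedback reduce to one-step computations. We have not revisited the results of [2] on reaching a single state or on stabilization.

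## APPENDIX I
## PROOFS

*Proof of Theorem 1:* For $q\in Q$ and $a\in E$, let
$$I(q,a)=\{\alpha\cdot(q\circ a):u(a)\le\alpha\le1\}.$$
Note that $0\in I(q,a)$ if and only if $u(a)=0$ or $q\circ a=0$.

By (4), families of sets $C(q)\subseteq E\times P$ satisfying (C1) correspond bijectively to tables $c:P\times E\to P\cup\{0\}$. The inclusion $C(q)\subseteq\mathrm{Succ}(q)$ says that each nonzero entry $c(q,a)$ lies in $I(q,a)$. Condition (C2) says the same of each zero entry. So the selections are exactly the tables with
$$c(q,a)\in I(q,a)\quad\text{for all }(q,a)\in P\times E.$$
An FSFC is an independent choice of one $\alpha\in[u(a),1]$ for each pair $(q,a)$. Hence these tables are exactly the restrictions $\delta^f|_{P\times E}$, where $f$ ranges over the FSFCs for which $P$ is $f$-closed.

Under this identification, the paths in Definition 3 are the runs of $G^f$ from $q_0$ that stay in $P$. Since $P\neq\emptyset$, Definition 3 therefore says that, for some $f$, the set $P$ is $f$-closed, contains $q_0$, and consists of states reachable in $G^f$. By (3), this means $R(G^f)=P$. ∎

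*Proof of Corollary 1:* Fix $(q,a)\in P\times E$, and write $x=q\circ a$, $p=c(q,a)$, and $\beta=u(a)\vee h(p)$. Since $p\in I(q,a)$, we have $p=\alpha\cdot x$ for some $\alpha\ge u(a)$. Every such $\alpha$ is at least $h(p)$, and hence at least $\beta$. Since $p\le x$ and $h(p)\le\beta$, we get, componentwise,
$$p\le\beta\cdot x\le\alpha\cdot x=p.$$
So $\beta$ is the least admissible degree that produces $p$. Outside $P$, the controller $f_c$ takes the least admissible value $u(a)$. Finally, $\delta^{f_c}$ agrees with $c$ on $P\times E$, so (3) gives $R(G^{f_c})=P$. ∎

The remaining proofs share one identity. Distributivity of $\wedge$ over $\vee$ gives $(\lambda\cdot x)\circ a=\lambda\cdot(x\circ a)$, and the definition of height gives $y_{sa}=L(sa)\cdot y_{sa}$. Hence, for all $\alpha,\lambda\in[0,1]$,
$$\alpha\cdot\big((\lambda\cdot y_s)\circ a\big)=\big(\alpha\wedge\lambda\wedge L(sa)\big)\cdot y_{sa}.\tag{5}$$
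The height of this vector is its coefficient $\alpha\wedge\lambda\wedge L(sa)$.

*Proof of Theorem 2:* Put $K=L_{S/G}$. By (2) and (5), induction on $s$ gives $\delta^f(q_0,s)=K(s)\cdot y_s$. Taking heights for $s\ne\epsilon$ yields $L_{G^f}=K$. By (2), $K$ is a nonempty fuzzy language with $K\le L$, and it satisfies (1) because $S(s)(a)\ge u(a)$. ∎

*Proof of Theorem 3:* Clearly $f$ is an FSFC. Fix $q\in R(K)$ and $a\in E$. By consistency, the numbers $K(sa)$ with $x_s=q$ take at most one nonzero value. Their supremum is therefore attained, and every such $s$ with $K(sa)>0$ attains it.

Let $s$ be any string with $x_s=q$ that attains the supremum. By (5),
$$\delta^f(q,a)=\big((u(a)\vee K(sa))\wedge K(s)\wedge L(sa)\big)\cdot y_{sa}=K(sa)\cdot y_{sa}=x_{sa}.\tag{6}$$
The middle equality follows from distributivity, (1), and $K(sa)\le K(s)\wedge L(sa)$.

Thus $R(K)$ is $f$-closed, and it contains $x_\epsilon=q_0$. Moreover, if $x_{sa}\ne0$, then $x_s\ne0$ and $K(sa)>0$, so (6) applies to $s$ and gives $\delta^f(x_s,a)=x_{sa}$. By induction on $s$, every nonzero $x_s$ is reachable in $G^f$. Now (3) gives $R(G^f)=R(K)$, and this set is controllable by Theorem 1. ∎
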